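# Semiparametric efficient estimation of multilevel models under informative sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units are sampled informatively within clusters, the weighted pseudo-likelihood for a multilevel model is inconsistent unless the within-cluster samples are large. The weighted pairwise likelihood is consistent, but the best attainable precision has been unknown. We derive the semiparametric efficiency bound under two-stage Poisson sampling for a general parametric model of within-cluster dependence. The weights may depend arbitrarily on the responses, the random effects and each other. We construct an estimator that attains the bound without a model for the weights.

Suppose that cluster sizes are not recorded and that the weights are conditionally independent, with the mean of each unit weight depending only on that unit. Then the bound equals that of an experiment in which the inclusion probabilities are known and equal to the reciprocals of the mean weights. The efficient score is the multilinear extension of the efficient score of that experiment. This leads to a weighted likelihood that is consistent for small clusters and has an exact minimax property. Recording the cluster sizes can lower the bound further. The efficiency of every pairwise method can be arbitrarily close to zero.

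*MSC:* Primary 62D05; secondary 62G20.

*Keywords:* composite likelihood, effective sample size, mixed model, semiparametric efficiency bound, two-stage sampling.

## 1. Introduction

Many surveys select clusters first and units within clusters second, and the data are then analysed with a multilevel model. The design is informative if selection remains related to the responses or the random effects after conditioning on the covariates. For independent units, the resulting bias is removed by multiplying each log-likelihood term by its sampling weight. A multilevel log-likelihood is not a sum over units, and it has long been unclear what should replace this rule.

Three approaches are in use. The multilevel pseudo-likelihood places the unit weights inside the integral over the random effect (Pfeffermann et al., 1998; Asparouhov, 2006; Rabe-Hesketh and Skrondal, 2006). Its value depends on how the weights are scaled, and its consistency requires large within-cluster samples. The approximation of Kim, Park and Lee (2017) also relies on large clusters. The sample likelihood of Pfeffermann, Moura and Silva (2006) allows small clusters, but needs a correct model for the selection. Finally, methods based on weighted pairs are consistent without either requirement (Korn and Graubard, 2003; Rao, Verret and Hidiroglou, 2013; Yi, Rao and Li, 2016). They lose efficiency in simulations (Lumley and Huang, 2024). Without an efficiency bound, one cannot tell how much of this loss is the unavoidable cost of informative sampling.

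For independent units the bound is known. Kim and Skinner (2013) studied optimal weighting for regression. Morikawa, Terada and Kim (2025) treated the weights as random variables, obtained the semiparametric bound under Poisson sampling, and attained it with working models for the weights. Their framework has since been extended to nonresponse (Morikawa, Beppu and Aida, 2023) and Bayesian inference (Morikawa, Kim and Chang, 2026). Chiba and Morikawa (2026) obtained bounds for dependent designs, but for noninformative selection from a population of independent units. Subsampling a cluster of $M$ dependent units creates $2^M$ nonmonotone, nonignorable missingness patterns. The general theory of Rotnitzky and Robins (1997) describes such a problem through an operator equation, which to our knowledge has not been solved for multilevel models.

This paper makes three contributions. First, we find all influence functions and the efficiency bound for an arbitrary weight mechanism, and we give one estimator that attains the bound at every mechanism (Lemma 3.1 and Theorems 3.1 and 4.2).

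Second, we solve the projection problem for a large class of informative mechanisms (Theorem 3.2). Morikawa, Terada and Kim found that $\bar\pi=1/E(W\mid x,y)$ enters their efficient score. We show that the whole dependent problem has the same Hilbert space geometry as sampling with known probabilities $\bar\pi$. This tells us how to weight a multilevel likelihood, and it identifies the optimal scaling of the weights (Theorem 4.1).

Third, we establish two effects that have no counterpart for independent units. Recording the cluster sizes can give strictly more information than the known-$\bar\pi$ experiment contains (Theorem 3.3 and Example 1). Also, no composite likelihood of fixed order has efficiency bounded away from zero over linear mixed models (Theorem 5.1).

Several tools are borrowed. Multilinear extensions are due to Owen (1972). Unbiased estimation by inclusion–exclusion over a sample goes back to Goodman (1949) and Frank (1978). That the variance of a multilinear polynomial in independent variables depends on only two moments of each variable is the starting point of Mossel, O'Donnell and Oleszkiewicz (2010). The estimator in §4.2 uses the regularized method of moments of Carrasco and Florens (2000).

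## 2. Basic setup

### 2.1. Notation

The population consists of $N$ independent and identically distributed clusters, where $N$ is known and tends to infinity. A cluster is $C=(Z,V_1,\dots,V_M)$. Here $Z$ is a cluster covariate, $M\ge0$ is the number of eligible units, and $V_i=(X_i,Y_i)$ holds the covariate and response of unit $i$. All variables take values in standard Borel spaces. Units are listed in random order, and functions of clusters are symmetric in the units.

Write $[M]=\{1,\dots,M\}$ and $\mathbf X=(Z,X_1,\dots,X_M)$. For $A\subset[M]$, the *subcluster* $C_A$ consists of $Z$ and the units in $A$.

The model states that, given $\mathbf X$, the responses in each subcluster have a density $p_\theta(y_A\mid z,x_A)$, with $\theta\in\mathbb R^d$. The main example is the mixed model

$$
p_\theta(y_A\mid z,x_A)=\int\prod_{i\in A}f(y_i\mid x_i,z,u;\theta)\,H(du\mid z;\theta). \tag{2.1}
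$$

Serial correlation and further random effects within a cluster are also allowed. The law of $\mathbf X$, including that of $M$, is unknown. Let $\ell_\theta=\log p_\theta$ and $S_\theta=\partial\ell_\theta/\partial\theta$, regarded as functions of a subcluster. Both vanish on an empty one.

The cluster has a weight $W_0$, and unit $i$ has a weight $W_i$. Write $F=(C,W_0,W_1,\dots,W_M)$, and let $F_A$ be $C_A$ together with $W_0$ and the weights of the units in $A$. The conditional law of the weights given $C$ is the *mechanism*. It is unknown and unrestricted, so the weights may depend on the random effect in (2.1).

Given $F$, the indicators $\delta_0,\delta_1,\dots,\delta_M$ are independent Bernoulli variables with means $1/W_0,1/W_1,\dots,1/W_M$. Put $s=\{i\in[M]:\delta_i=1\}$. We observe $O=F_s$ if $\delta_0=1$, and $O=*$ otherwise. There are two settings.

* **Setting 1.** The size $M$ of each selected cluster is recorded, as a component of $Z$.
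* **Setting 2.** The size is not recorded, and nothing is assumed about it beyond an upper bound.

Conditions B1–B3 of Appendix B are assumed throughout. In particular, $M\le\bar M$ and all weights lie in $[\underline w,\bar w]\subset(1,\infty)$. Thus the within-cluster samples do not grow with $N$.

We write $W_A=\prod_{i\in A}W_i$ and $a^{\otimes2}=aa^\top$. The *design mean* of a statistic $T(O)$ is $E(T\mid F)$. It is a finite sum and is defined for every weighted cluster.

### 2.2. Weighting estimators

For model (2.1), the pseudo-likelihood contribution of a cluster is

$$
\delta_0W_0\log\int\prod_{i\in s}f(Y_i\mid X_i,Z,u;\theta)^{p_i}\,H(du\mid Z;\theta), \tag{2.2}
$$

where the $p_i$ are rescaled unit weights. Its design mean generally depends on the weights, which causes bias. The pairwise contribution is $\delta_0W_0\sum_{A\subset s,|A|=2}W_A\,\ell_\theta(C_A)$. Its design mean is free of the weights, but it uses only bivariate margins.

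### 2.3. Multilinear extension

For a function $\gamma$ of clusters and real numbers $p_i$, $i\in s$, define

$$
\mathcal M_p\gamma=\sum_{R\subset s}\ \prod_{i\in R}p_i\prod_{i\in s\setminus R}(1-p_i)\ \gamma(C_R). \tag{2.3}
$$

If all $p_i$ lie in $[0,1]$, this is the mean of $\gamma$ over a random subsample of $s$. We shall also use it when some $p_i$ exceed one. Write $\mathcal M_W$ for the case $p_i=W_i$. Define the iterated deletion differences

$$
\nabla_AD(C)=\sum_{R\subset A}(-1)^{|R|}D(C_{[M]\setminus R}),\qquad A\subset[M].
$$

**Lemma 2.1.** *(i) For every function $D$ of clusters,*

$$
E(\mathcal M_WD\mid F)=D(C),\qquad
E\{(\mathcal M_WD)^2\mid F\}=\sum_{A\subset[M]}(\nabla_AD)^2\prod_{i\in A}(W_i-1).
$$

*(ii) Let $\tilde C$ be obtained from $C$ by retaining the units independently with probabilities $\rho_i=\rho(Z,V_i)>0$. Put $\bar\gamma(C)=E\{\gamma(\tilde C)\mid C\}$. Then $\gamma\mapsto\bar\gamma$ is a bijection, $\mathcal M_p\gamma=\mathcal M_W\bar\gamma$ for $p_i=\rho_iW_i$, and*

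$$
E\{\gamma(\tilde C)^2\mid C\}=\sum_{A\subset[M]}(\nabla_A\bar\gamma)^2\prod_{i\in A}(\rho_i^{-1}-1).
$$

All proofs are in Appendix A.

## 3. Semiparametric efficiency bound

Let $P$ and $Q$ be the true laws of $F$ and $O$, and let

$$
\nu(\cdot)=E\sum_{A\subset[M]}1(F_A\in\cdot)
$$

be the expected counting measure of subclusters. Put $P^\circ=P$ in Setting 1. In Setting 2, let $P^\circ$ be $\nu$ normalized to a probability. In either case $P^\circ$ belongs to the model with parameter $\theta$.

As nuisance directions we take all laws $P'$ in the model that have parameter $\theta$ and a bounded density with respect to $P^\circ$. These vary the covariate law and the mechanism freely. In Setting 2 they may also introduce smaller clusters than occur under $P$. The analyst cannot exclude these, because a small cluster looks like part of a large one. The submodels are

$$
(1-\epsilon a)P_{\theta+\epsilon b}+\epsilon aP'_{\theta+\epsilon b},\qquad \epsilon\downarrow0,\quad a\ge0,\quad b\in\mathbb R^d, \tag{3.1}
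$$

where the subscript denotes multiplication by $p_{\theta+\epsilon b}/p_\theta$.

Let $Q'$ be the law of $O$ under $P'$, and put $S^{\rm obs}=E\{S_\theta(C)\mid O\}$. We show in Appendix A that (3.1) has observed score $b^\top S^{\rm obs}+a(dQ'/dQ-1)$. These scores form a convex cone. The orthogonal complement of the nuisance scores, among statistics with mean zero, is

$$
\Lambda^\perp=\Big\{T\in L^2(Q):\int T\,dQ'=0\text{ for all }P'\Big\}.
$$

The efficient score $S_{\rm eff}$ is the projection of $S^{\rm obs}$ on $\Lambda^\perp$, and $I_{\rm eff}=E(S_{\rm eff}^{\otimes2})$. Equivalently,

$$
b^\top I_{\rm eff}b=\max_{T\in\Lambda^\perp}\big[2E\{T\,b^\top S_\theta(C)\}-E(T^2)\big], \tag{3.2}
$$

with unique maximizer $b^\top S_{\rm eff}$. Under B1–B3 the matrix $I_{\rm eff}$ is nonsingular; see the proof of Theorem 4.1.

Since the tangent set is a convex cone, Theorems 25.20 and 25.21 and Lemma 25.25 of van der Vaart (1998) apply. Every regular estimator has a limit law that is a convolution of $N(0,I_{\rm eff}^{-1})$ with another law. The risk of this normal law is a local asymptotic minimax bound for all estimators and all subconvex losses.

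Let $\mathcal H$ be the space of functions $D\in L^2(\nu)$ that do not involve the weights and satisfy $E_\theta(D\mid\mathbf X)=0$ on $\nu$-almost every subcluster. For $D\in\mathcal H$ and $c\in\mathbb R$, put

$$
T_{D,c}=c(1-\delta_0W_0)+\delta_0W_0\,\mathcal M_WD.
$$

In Setting 1, for a function $g\in L^2(\nu)$ of weighted subclusters, also put

$$
K_g=\delta_0W_0\sum_{A\subset s}W_A\,g(F_A)\Big(M-|A|-\sum_{i\in s\setminus A}W_i\Big).
$$

The design mean of $T_{D,c}$ is $D(C)$, and that of $K_g$ is zero.

**Lemma 3.1.** *In Setting 2, $\Lambda^\perp=\{T_{D,c}:D\in\mathcal H,\ c\in\mathbb R\}$. In Setting 1, $\Lambda^\perp=\{T_{D,c}+K_g:D\in\mathcal H,\ c\in\mathbb R,\ g\in L^2(\nu)\}$.*

Thus, in Setting 2, every influence function is affine in each unit weight. The bound involves the mechanism only through the moments

$$
\omega_A=E\Big\{W_0\prod_{i\in A}(W_i-1)\ \Big|\ C\Big\},\qquad A\subset[M].
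$$

**Theorem 3.1.** *In Setting 2, for every mechanism and every $b\in\mathbb R^d$,*

$$
b^\top I_{\rm eff}b=\max_{D\in\mathcal H,\,c\in\mathbb R}\Big[2E(D\,b^\top S_\theta)+c^2-E\sum_{A\subset[M]}\omega_A\{\nabla_A(D-c)\}^2\Big].
$$

*At the maximizer, $T_{D,c}=b^\top S_{\rm eff}$. In particular, $I_{\rm eff}$ is nonincreasing in each $\omega_A$.*

This problem can be solved when the moments factorize. Suppose that, for some function $\bar\pi$ with values in $[1/\bar w,1/\underline w]$,

$$
\omega_A=E(W_0\mid C)\prod_{i\in A}\Big\{\frac1{\bar\pi(Z,V_i)}-1\Big\}\quad\text{for all }A\subset[M]. \tag{H}
$$

Condition (H) holds if the weights are independent given $C$ and $E(W_i\mid C)=1/\bar\pi(Z,V_i)$. For example, $W_i$ may be any function of $Z$, $X_i$, $Y_i$ and independent noise, while $W_0$ is any function of the entire cluster and its random effect. Both stages may therefore be informative.

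Define the *reference experiment* as follows. Retain the units of $C$ independently with probabilities $\bar\pi(Z,V_i)$, and call the result $\tilde C$. Then observe $\tilde C$ with probability

$$
\bar\pi_0(\tilde C)=1/E(W_0\mid\tilde C),
$$

and observe $*$ otherwise. The functions $\bar\pi$ and $\bar\pi_0$ are fixed at their true values and treated as known. There are no weights in this experiment. The model for $C$ and its submodels are the same as before. Write $\bar S_{\rm eff}$ and $\bar I_{\rm eff}$ for its efficient score and information.

A statistic $t$ of the reference experiment is turned into a statistic of the survey by

$$
\mathcal Et=t(*)+\delta_0W_0\,\mathcal M_p\big[\bar\pi_0\{t-t(*)\}\big],\qquad p_i=\bar\pi(Z,V_i)W_i. \tag{3.3}
$$

**Theorem 3.2.** *In Setting 2, assume (H). Then $\mathcal E$ is an isometry from the orthogonal nuisance tangent space of the reference experiment onto $\Lambda^\perp$, and*

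$$
S_{\rm eff}=\mathcal E\bar S_{\rm eff},\qquad I_{\rm eff}=\bar I_{\rm eff}.
$$

The theorem removes the infinite-dimensional mechanism from the problem. If the covariates take finitely many values, what remains is a finite-dimensional sample likelihood. It uses the harmonic mean $\bar\pi$ of the inclusion probability where the usual sample likelihood uses the arithmetic mean. For general covariates we have the following formula.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, suppose that $\bar\pi$ does not depend on $y$. Let $\tilde{\mathbf X}$ be the covariates of $\tilde C$, and put*

$$
m_0=E_\theta(\bar\pi_0\mid\tilde{\mathbf X}),\quad
m_1=E_\theta\{\bar\pi_0S_\theta(\tilde C)\mid\tilde{\mathbf X}\},\quad
c=\frac{E(m_1/m_0)}{1-E(1/m_0)},\quad B=\frac{m_1+c}{m_0}.
$$

*Then $S_{\rm eff}=c+\delta_0W_0\mathcal M_p[\bar\pi_0(S_\theta-B)]$. If also $E(W_0\mid C)$ depends only on $Z$, then*

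$$
S_{\rm eff}=\delta_0W_0\,\bar\pi_0(Z)\,\mathcal M_pS_\theta,\qquad
I_{\rm eff}=E\{\bar\pi_0(Z)\,S_\theta(\tilde C)^{\otimes2}\}. \tag{3.4}
$$

The quantities $B$ and $c$ correspond to those of Morikawa, Terada and Kim (2025) for covariates observed only in the sample, with $\tilde C$ in the role of one unit.

**Remark 3.1.** Suppose the weights happen to be mutually independent and independent of $C$, with identically distributed unit weights. Let $\pi=E(1/W_i)$ be the unit sampling rate. Then $\pi/\bar\pi=E_s(W_i^2)/\{E_s(W_i)\}^2$, where $E_s$ is the mean among sampled units. This is the design effect of Kish (1965). By (3.4), the exact cost of allowing for informative selection is to divide the sampling rate at each stage by its design effect. This holds in every multilevel model and for every parameter.

When sizes are recorded, the arithmetic mean also matters.

**Theorem 3.3.** *In Setting 1, suppose that the weights are independent given $C$, and that the conditional law of $W_i$ depends only on $(Z,V_i)$ for $i\ge1$. Put $\pi(Z,V_i)=E(1/W_i\mid C)$ and $\bar\pi(Z,V_i)=1/E(W_i\mid C)$. Then:*

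1. *$I_{\rm eff}\succeq\bar I_{\rm eff}$, where sizes are also recorded in the reference experiment;*
2. *$S_{\rm eff}$ is affine in each observed unit weight;*
3. *$I_{\rm eff}$ depends on the law of the unit weights only through $\pi$ and $\bar\pi$.*

The proof uses the variables

$$
\xi_i=\delta_i\bar\pi_iW_i,\qquad \zeta_i=\delta_i-\xi_i,\qquad 1-\delta_i, \tag{3.5}
$$

where $\bar\pi_i=\bar\pi(Z,V_i)$ and $\pi_i=\pi(Z,V_i)$. Given $C$, they have the same first and second moments as the indicators of three exclusive outcomes with probabilities $\bar\pi_i$, $\pi_i-\bar\pi_i$ and $1-\pi_i$. The middle outcome plays no role in Setting 2. In Setting 1 it helps to predict the other units of the cluster.

**Example 1** (Strict gain from recorded sizes). Let $M=2$ and let $W_0$ be constant. Let $\varepsilon_i=Y_i-\theta$ be jointly normal with unit variances and known correlation $r\ne0$. Take nonconstant i.i.d. unit weights that are independent of $C$, so that $\pi>\bar\pi$. The reference score extends to

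$$
T=\delta_0\Big\{\xi_1\varepsilon_1+\xi_2\varepsilon_2-\frac r{1+r}\,\xi_1\xi_2(\varepsilon_1+\varepsilon_2)\Big\}.
$$

The statistic

$$
K=\delta_0W_0\{\zeta_1\varepsilon_1(1-\delta_2W_2)+\zeta_2\varepsilon_2(1-\delta_1W_1)\}
$$

has design mean zero. Since $E(\xi_i\zeta_i)=0$, we find

$$
E(TK)=-2r(\pi-\bar\pi)(1-\bar\pi)\ne0.
$$

Adding a suitable multiple of $K$ to $T$ therefore increases the objective in (3.2), and $I_{\rm eff}>\bar I_{\rm eff}$.

## 4. Adaptive estimation

### 4.1. A weighted likelihood

Choose working functions $\rho_0(z)$ and $\rho(z,x)$ with values in $[1/\bar w,1/\underline w]$. Constants are allowed. Motivated by (3.4), let $\tilde\theta$ maximize the sum over clusters of

$$
\delta_0W_0\,\rho_0(Z)\,\mathcal M_p\ell_\theta,\qquad p_i=\rho(Z,X_i)W_i. \tag{4.1}
$$

This criterion uses neither $N$ nor the cluster sizes. Let $\tilde C$ now denote the cluster thinned with probabilities $\rho$, and put

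$$
J=E\{\rho_0S_\theta(\tilde C)^{\otimes2}\},\qquad
\Sigma=E\{(\delta_0W_0\rho_0\mathcal M_pS_\theta)^{\otimes2}\}.
$$

**Theorem 4.1.** *In either setting, the following statements hold.*

1. *For every mechanism, $\sqrt N(\tilde\theta-\theta)$ converges in law to $N(0,J^{-1}\Sigma J^{-1})$.*
2. *The asymptotic variance is at most $J^{-1}$ whenever*
$$
\omega_A\le\frac1{\rho_0(Z)}\prod_{i\in A}\Big\{\frac1{\rho(Z,X_i)}-1\Big\}\quad\text{for all }A\subset[M]. \tag{4.2}
$$
*There is a mechanism satisfying (4.2) at which the efficiency bound is $J^{-1}$. Hence $\tilde\theta$ is minimax among regular estimators over this class of mechanisms.*
3. *In Setting 2, $\tilde\theta$ is efficient whenever equality holds in (4.2).*

Condition (4.2) holds if, given $C$ and any latent variables, the weights are independent with means at most $1/\rho_0$ and $1/\rho$. It therefore allows both stages to select on the random effect.

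**Remark 4.1.** A constant $\rho$ can be estimated by

$$
\hat\rho=\frac{\sum\delta_0W_0^2\sum_{i\in s}W_i}{\sum\delta_0W_0^2\sum_{i\in s}W_i^2},
$$

where the outer sums run over clusters. Its limit is $\bar\pi$ if (H) holds with constant $\bar\pi$. The criterion is a polynomial in $\rho$, and its gradient at the true $\theta$ has mean zero for every $\rho$. Substituting $\hat\rho$ therefore has no first-order effect.

This is the effective-sample-size scaling considered by Pfeffermann et al. (1998), pooled over clusters. In (4.1), the choice of scaling affects only the variance.

**Example 2** (Random intercept). Let $Y_i=X_i^\top\beta+U+e_i$, with independent centered normal $U$ and $e_i$ of variances $\kappa\sigma^2$ and $\sigma^2$. Put $\varepsilon_i=Y_i-X_i^\top\beta$, and define $a_j$, $a_j'$ and $a_j''$ by

$$
\prod_{i\in s}(1-p_i+p_i\,t\,e^{u\varepsilon_i})=\sum_jt^j\{a_j+a_j'u+a_j''u^2/2+O(u^3)\}.
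$$

Up to a term free of the parameters,

$$
-2\mathcal M_p\ell_\theta=\sum_{i\in s}p_i\Big(\log\sigma^2+\frac{\varepsilon_i^2}{\sigma^2}\Big)+\sum_j\Big\{a_j\log(1+\kappa j)-\frac{\kappa\,a_j''}{\sigma^2(1+\kappa j)}\Big\}.
$$

This takes $O(|s|^2)$ operations. The pseudo-likelihood (2.2) results from replacing $|R|$ and $\sum_{i\in R}\varepsilon_i$ in $\ell_\theta(C_R)$ by $\sum p_i$ and $\sum p_i\varepsilon_i$. In other words, it averages the sufficient statistics over subsamples, whereas (4.1) averages the log-likelihood.

### 4.2. Efficiency at every mechanism

Let $\psi_1,\psi_2,\dots$ be the indicators of a countable algebra that generates the Borel sets of unweighted subclusters. Let $g_1,g_2,\dots$ be such a family for weighted subclusters. Put $D_j(\theta)=\psi_j-E_\theta(\psi_j\mid\mathbf X)$.

Arrange $1-\delta_0W_0$, the functions $T_{D_j(\theta),0}$ and, in Setting 1, the functions $K_{g_j}$ in one sequence. Multiply its $j$th term by $2^{-j}$, and call the result $\Psi(\theta)$. The estimator uses only the first $N$ terms.

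Let $\mathbb P_N$ denote the average over the $N$ clusters. With $\tilde\theta$ from §4.1, define

$$
\hat\Omega=\mathbb P_N\Psi(\tilde\theta)^{\otimes2},\qquad
\hat\Gamma=-\mathbb P_N\frac{\partial\Psi(\tilde\theta)}{\partial\theta^\top},\qquad
\hat a=(\hat\Omega+N^{-1/5}\,\mathrm{Id})^{-1}\hat\Gamma,
$$

$$
\hat\theta=\tilde\theta+(\hat a^\top\hat\Gamma)^{-1}\hat a^\top\mathbb P_N\Psi(\tilde\theta). \tag{4.3}
$$

**Theorem 4.2.** *In either setting and for every mechanism,*

$$
\sqrt N(\hat\theta-\theta)=I_{\rm eff}^{-1}\sqrt N\,\mathbb P_NS_{\rm eff}+o_P(1),
\qquad \hat a^\top\hat\Gamma\to I_{\rm eff}\ \text{ in probability}.
$$

*Thus $\hat\theta$ is regular and attains the efficiency bound, and its variance is consistently estimated.*

The theorem requires neither (H) nor any smoothness of the mechanism.

## 5. Efficiency of composite likelihoods

Say that an influence function has *order $k$* if it is of the form

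$$
c(1-\delta_0W_0)+\delta_0W_0\sum_{A\subset s,\,|A|\le k}W_A\,h(C_A),\qquad h\in\mathcal H.
$$

Order two includes the weighted pairwise likelihood and moment estimators based on weighted pairs. It also includes any optimal combination of these.

Consider the linear mixed model $Y_i=X_i^\top(\beta+U)+\sigma e_i$. Here $X_i\in\mathbb R^k$ is bounded, $U\sim N(0,\Xi)$ with $\Xi$ positive definite, and the $e_i$ are independent standard normal variables. All parameters are unknown. Assume that $P(M>k)>0$ and that any $k$ or fewer covariate vectors in a cluster are almost surely linearly independent. A random intercept and a random slope on a continuous covariate give the case $k=2$.

**Theorem 5.1.** *Let $\sigma\to0$ with $\beta$, $\Xi$ and the law of $\mathbf X$ fixed. The efficiency bound for $\log\sigma$ stays bounded. The smallest variance of an influence function of order $k$ for $\log\sigma$ tends to infinity. Both statements hold uniformly over mechanisms satisfying B1.*

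The loss of pairwise methods is therefore not forced by informative sampling, and it cannot be repaired by reweighting the pairs.

## 6. Conclusion

We have obtained the efficiency bound for multilevel models under informative two-stage Poisson sampling, together with an estimator that attains it. When sizes are unrecorded and (H) holds, the survey has exactly the efficient information of a sample drawn with known harmonic-mean inclusion probabilities. The multilinear extension carries the efficient score from one experiment to the other.

The results have limits. We assume Poisson selection, bounded cluster sizes, and weights bounded away from one and infinity. Fixed-size second-stage designs need a different treatment, because large subclusters can never be observed under them. Theorem 4.2 holds at each mechanism, and we do not claim uniformity over all mechanisms. Outside cases such as Example 2, the sum (2.3) has $2^{|s|}$ terms. We have not studied finite-sample performance.

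## Appendix A: Technical proofs

**Preliminaries.** By B1, every outcome of the sampling of a cluster has conditional probability at least some $\eta>0$, which depends only on $(\bar M,\underline w,\bar w)$. Hence $Q(*)\ge\eta$, and $\eta\nu\le Q\le\nu$ on selected clusters. Counting the subsets that contain a given subset gives

$$
\int\sum_Au(F_A)\,d\nu\le2^{\bar M}\int u\,d\nu,\qquad u\ge0. \tag{A.1}
$$

In particular, an identity that holds $\nu$-almost everywhere holds simultaneously at all subclusters of $\nu$-almost every $F$. Also, $dQ'/dQ$ is bounded for each nuisance direction.

We use Möbius inversion: the relations

$$
u(F)=\sum_{A\subset[M]}k(F_A),\qquad k(F)=\sum_{A\subset[M]}(-1)^{M-|A|}u(F_A) \tag{A.2}
$$

are equivalent. By (A.1), both maps are bounded on $L^2(\nu)$. They preserve $\mathcal H$, because the conditional law of $Y_A$ given $\mathbf X$ involves only the covariates of $C_A$.

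It follows that every $T\in L^2(Q)$ has a unique representation

$$
T=c(1-\delta_0W_0)+\delta_0W_0\sum_{A\subset s}W_A\,k(F_A),\qquad c=T(*). \tag{A.3}
$$

The norm of $T$ is equivalent to $|c|+\|k\|_{L^2(\nu)}$, with constants depending only on $(\bar M,\underline w,\bar w)$. Its design mean is $\sum_{A\subset[M]}k(F_A)$.

Finally, differentiating the marginal density gives

$$
E_\theta\{S_\theta(C)\mid\mathbf X,Y_A\}=S_\theta(C_A). \tag{A.4}
$$

**Proof of Lemma 2.1.** The statistic $\mathcal M_WD$ is the value at $x_i=\delta_iW_i$ of the polynomial

$$
\sum_{R\subset[M]}\prod_{i\in R}x_i\prod_{i\notin R}(1-x_i)\,D(C_R)=\sum_{A\subset[M]}\nabla_AD\prod_{i\in A}(x_i-1).
$$

The right side is the Taylor expansion of the left at $(1,\dots,1)$. Given $F$, the variables $x_i-1$ are independent, with mean zero and variance $W_i-1$. This proves (i).

For (ii), write $\gamma(C)=\sum_Ak(C_A)$ by (A.2). Then

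$$
\mathcal M_p\gamma=\sum_{A\subset s}k(C_A)\prod_{i\in A}p_i,\qquad
\bar\gamma(C)=\sum_{A\subset[M]}k(C_A)\prod_{i\in A}\rho_i. \tag{A.5}
$$

These formulas give the bijection and the identity $\mathcal M_p\gamma=\mathcal M_W\bar\gamma$. If $\rho$ is bounded away from zero, the map is also a bijection of the weight-free functions in $L^2(\nu)$.

For the last formula, apply (i) with the deterministic weights $W_i=1/\rho_i$. Then $p_i=1$, so $\mathcal M_p\gamma=\gamma(C_s)$, and $C_s$ has the same conditional law as $\tilde C$. ∎

**Scores of the submodels (3.1).** Differentiability in quadratic mean is preserved on passing from $F$ to $O$, with the score replaced by its conditional mean (Bickel et al., 1993, Proposition A.5.5). Hence the observed law under $P_{\theta+\epsilon b}$ has a density $r_\epsilon$ with respect to $Q$ such that

$$
r_\epsilon^{1/2}=1+\epsilon b^\top S^{\rm obs}/2+o(\epsilon)\quad\text{in }L^2(Q).
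$$

Squared Hellinger distance is jointly convex. By B2, replacing $P'_{\theta+\epsilon b}$ by $P'$ in (3.1) therefore changes the path by $O(\epsilon^{3/2})$ in Hellinger distance, which is negligible.

Put $r'=dQ'/dQ$, a bounded function. The quotient

$$
\epsilon^{-1}\big[\{(1-\epsilon a)r_\epsilon+\epsilon ar'\}^{1/2}-\{(1-\epsilon a)r_\epsilon\}^{1/2}\big]
$$

converges in probability to $ar'/2$. It is bounded on $\{r_\epsilon\ge1/4\}$. On the complement, whose probability is $O(\epsilon^2)$, it is $O(\epsilon^{-1/2})$. It therefore converges in $L^2(Q)$, and the score is $b^\top S^{\rm obs}+a(r'-1)$.

The laws $P'$ form a convex set containing $P$. So the scores form a convex cone, and $\Lambda^\perp$ is as stated. ∎

**Proof of Lemma 3.1.** Let $\bar T$ be the design mean of $T$, so that $\int T\,dQ'=\int\bar T\,dP'$. Write $E^\circ$ for expectation under $P^\circ$.

The densities $dP'/dP^\circ$ span the bounded functions $r$ for which $E^\circ(r\mid C)$ depends only on $\mathbf X$. If $T\in\Lambda^\perp$, then $\bar T$ is orthogonal to all such $r$. Taking $r=u-E^\circ(u\mid C)$ with $u$ bounded shows that $\bar T$ is a function $D$ of $C$ alone. Taking $r=r(\mathbf X)$ shows that $E_\theta(D\mid\mathbf X)=0$. The converse is immediate. Thus

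$$
T\in\Lambda^\perp\iff \bar T=D(C)\ \text{ and }\ E_\theta(D\mid\mathbf X)=0,\quad P^\circ\text{-almost surely}. \tag{A.6}
$$

This shows that all the functions listed in the lemma belong to $\Lambda^\perp$. For the reverse inclusion, take $T\in\Lambda^\perp$ and write it as in (A.3).

In Setting 2, (A.6) says that $D\in\mathcal H$ and that $\sum_Ak(F_A)=D(C)$ holds $\nu$-almost everywhere. We may invert this relation by (A.2). So $k$ is the Möbius inverse of $D$, and $T=T_{D,c}$ by (A.5).

In Setting 1, the statistic $K_g$ has representation (A.3) with $c=0$ and kernel

$$
(M-|A|)\,g(F_A)-\sum_{i\in A}g(F_{A\setminus\{i\}}).
$$

By induction on $|A|$, choose $g\in L^2(\nu)$ so that this equals $k(F_A)$ whenever $|A|<M$. The kernel of $T-K_g$ then vanishes on proper subclusters. On complete clusters it must equal the design mean $D$. Extend $D$ by zero to proper subclusters, which can be recognized because $M$ is recorded. Then $D\in\mathcal H$ and $T-K_g=T_{D,c}$. ∎

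**Proof of Theorem 3.1.** Since $\mathcal M_W1=1$, we have $T_{D,c}=c+\delta_0W_0\mathcal M_W(D-c)$. Lemma 2.1(i) and $E(D)=0$ give

$$
E(T_{D,c}^2)=-c^2+E\sum_A\omega_A\{\nabla_A(D-c)\}^2.
$$

Also $E(T_{D,c}S_\theta)=E(DS_\theta)$. Substitute these expressions into (3.2) and use Lemma 3.1. ∎

**Proof of Theorem 3.2.** Let $\tilde\delta_0$ indicate that $\tilde C$ is observed. A statistic of the reference experiment can be written as

$$
t=c+\tilde\delta_0\,\gamma(\tilde C)/\bar\pi_0(\tilde C),\qquad c=t(*),\quad \gamma=\bar\pi_0(t-c).
$$

Its design mean is $D=c+\bar\gamma$.

The argument for (A.6) shows that $t$ belongs to the reference space $\bar\Lambda^\perp$ if and only if $D\in\mathcal H$. By Lemma 2.1(ii), the map $t\mapsto(D,c)$ is a bijection from $\bar\Lambda^\perp$ onto $\mathcal H\times\mathbb R$, and

$$
\mathcal Et=c+\delta_0W_0\mathcal M_W(D-c)=T_{D,c}.
$$

By Lemma 3.1, $\mathcal E$ therefore maps $\bar\Lambda^\perp$ onto $\Lambda^\perp$. It preserves the design mean, and hence the covariance with $S_\theta(C)$.

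It remains to compare norms. By (H) and both parts of Lemma 2.1,

$$
E\{W_0(\mathcal M_p\gamma)^2\mid C\}
=E(W_0\mid C)\sum_A(\nabla_A\bar\gamma)^2\prod_{i\in A}(\bar\pi_i^{-1}-1)
=E(W_0\mid C)\,E\{\gamma(\tilde C)^2\mid C\}.
$$

The thinning is independent of $W_0$ given $C$. So the expectation of the right side is

$$
E\{W_0\gamma(\tilde C)^2\}=E\{\gamma(\tilde C)^2/\bar\pi_0(\tilde C)\}.
$$

Consequently,

$$
E\{(\mathcal Et)^2\}=c^2+2c\,E\gamma(\tilde C)+E\{\gamma(\tilde C)^2/\bar\pi_0(\tilde C)\}=E(t^2).
$$

Thus $\mathcal E$ identifies the two versions of the maximization (3.2), including their maximizers. ∎

**Proof of Corollary 3.1.** The thinning now depends only on covariates. So the responses in $\tilde C$ have conditional density $p_\theta$ given $\tilde{\mathbf X}$.

Write a scalar reference statistic as $t=c'+\tilde\delta_0(\tilde D-c')/\bar\pi_0$, where $\tilde D$ is a function of $\tilde C$. Its design mean is $E(\tilde D\mid C)$. Taking the conditional mean over responses commutes with the thinning, and the thinning map is injective by Lemma 2.1(ii). Hence $t\in\bar\Lambda^\perp$ if and only if $E_\theta(\tilde D\mid\tilde{\mathbf X})=0$.

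Put $t^*=c+\tilde\delta_0\{S_\theta(\tilde C)-B\}$. The definitions give

$$
E_\theta\{\bar\pi_0(S_\theta-B)\mid\tilde{\mathbf X}\}=-c,\qquad E(B)=c.
$$

By the first identity, the coordinates of $t^*$ lie in $\bar\Lambda^\perp$. For any $t\in\bar\Lambda^\perp$, the two identities give

$$
E(t^*t)=E\big[(S_\theta-B)\{\tilde D-c'+c'\bar\pi_0\}\big]=E\{S_\theta(\tilde C)\tilde D\}.
$$

By (A.4), this equals $E\{t\,S_\theta(C)\}$. Thus $t^*=\bar S_{\rm eff}$, and Theorem 3.2 gives the formula for $S_{\rm eff}$.

If $E(W_0\mid C)$ depends only on $Z$, then so does $\bar\pi_0$. Hence $m_1=0$ and $c=B=0$, which gives (3.4). ∎

**Proof of Theorem 3.3.** The assumptions imply (H). The computations in the proof of Theorem 3.2 show that $\mathcal E$ preserves design means and norms in this setting too. By (A.6), it maps $\bar\Lambda^\perp$ into $\Lambda^\perp$. Statement 1 follows from (3.2).

Let $G_i$ be the conditional law of $W_i$. Let $\Pi_i$ be the orthogonal projection in $L^2(w\,G_i(dw))$ onto the span of $1$ and $1/w$. For $T$ as in (A.3), apply $\Pi_i$ to each unit-weight argument of $k$, and call the resulting statistic $\Pi T$. This is an observable statistic, because $\Pi_i$ depends only on $(Z,V_i)$.

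Each $\Pi_i$ fixes constants. Applying $\Pi_1\cdots\Pi_M$ to the identity $\sum_Ak(F_A)=D(C)$ therefore shows that $\Pi$ preserves the design mean of every $T\in\Lambda^\perp$.

For a function $u$ of one weight, the residual $\delta_iW_i(u-\Pi_iu)(W_i)$ is conditionally orthogonal to $1$, $\delta_i$ and $\delta_iW_i$. Indeed, these three inner products are the inner products of $u-\Pi_iu$ with $1/w$, $1/w$ and $1$ in $L^2(w\,G_i(dw))$. Given $(C,W_0,\delta_0)$, the map $\Pi$ is thus a tensor product of orthogonal projections, and it does not increase the norm. The unique maximizer in (3.2) must be fixed by $\Pi$. This proves statement 2.

On a selected cluster, a statistic in the range of $\Pi$ is a linear combination of the products $\prod_{i\in A}\xi_i\prod_{i\in R}\zeta_i$, over disjoint $A$ and $R$. The coefficients depend only on $W_0$, $C_A$ and $C_R$. Its second moment involves $G_i$ only through the moments of (3.5), which are determined by $(\pi_i,\bar\pi_i)$.

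Its design mean is obtained by replacing $\xi_i$ with $\bar\pi_i$ and $\zeta_i$ with $1/W_i-\bar\pi_i$. By Jensen's inequality, the last variable is zero if $\pi_i=\bar\pi_i$ and is nonconstant otherwise. By independence, the design mean is free of the unit weights exactly when the coefficient of every nonempty product of these nonconstant variables vanishes. In that case it equals the contribution of the terms with $R=\emptyset$.

So both the constraint (A.6) and the objective (3.2) depend on the $G_i$ only through $\pi$ and $\bar\pi$. This proves statement 3. ∎

**Proof of Theorem 4.1.** By Lemma 2.1, the mean of (4.1) at a parameter value $\theta'$ is $E\{\rho_0\ell_{\theta'}(\tilde C)\}$, whatever the mechanism. The responses in $\tilde C$ have conditional density $p_\theta$. Moreover, $\tilde C=C$ with conditional probability bounded away from zero. By B3, this mean is uniquely maximized at $\theta$, where its Hessian is the negative definite matrix $-J$.

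Each term (4.1) is a linear combination, with bounded coefficients, of at most $2^{\bar M}$ subcluster log-likelihoods. It therefore inherits the envelopes in B2. The criterion and its Hessian obey uniform laws of large numbers. Its gradient at $\theta$ has mean zero and variance $\Sigma$. The consistency and asymptotic normality theorems for extremum estimators (Newey and McFadden, 1994, Theorems 2.1 and 3.1) give statement 1.

The gradient has coordinates in $\Lambda^\perp$, and its covariance with $S_\theta(C)$ is $J$. Hence $I_{\rm eff}\succeq J\Sigma^{-1}J$ is nonsingular.

Take $\gamma=b^\top S_\theta$. Under (4.2), Lemma 2.1 gives

$$
b^\top\Sigma b=E\Big\{\rho_0^2\sum_A\omega_A(\nabla_A\bar\gamma)^2\Big\}\le E\{\rho_0\gamma(\tilde C)^2\}=b^\top Jb.
$$

So $J^{-1}\Sigma J^{-1}\preceq J^{-1}$.

The deterministic weights $W_0=1/\rho_0(Z)$ and $W_i=1/\rho(Z,X_i)$ satisfy (4.2). For these weights, $S^{\rm obs}=\delta_0S_\theta(C_s)$ lies in $\Lambda^\perp$ and has variance $J$. This proves statement 2.

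Statement 3 follows from (3.4). ∎

**Proof of Theorem 4.2.** Regard $\Psi$ as an element of $\ell^2$. By B1 and B2, it and its first two derivatives in $\theta$ are uniformly bounded. Truncation after $N$ terms changes each of them by $O(2^{-N})$, which is absorbed in the errors below.

Define $L:\ell^2\to L^2(Q)$ by $La=a^\top\Psi(\theta)$. The span of the $\psi_j$ is dense among weight-free functions in $L^2(\nu)$, and conditional centering is a contraction. So the $D_j(\theta)$ span a dense subspace of $\mathcal H$. Likewise, the $g_j$ span a dense subspace of $L^2(\nu)$. The maps $D\mapsto T_{D,0}$ and $g\mapsto K_g$ are bounded. By Lemma 3.1, the closure of the range of $L$ is $\Lambda^\perp$.

Put $\Omega=E\{\Psi(\theta)^{\otimes2}\}=L^*L$ and $\Gamma=-E\{\partial\Psi(\theta)/\partial\theta^\top\}$. Taking design means gives

$$
-E\,\frac{\partial T_{D_j(\theta),0}}{\partial\theta}=E\{\psi_j(C)S_\theta(C)\}=E(T_{D_j(\theta),0}\,S^{\rm obs}).
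$$

For the other coordinates of $\Psi$, both the derivative and the covariance with $S^{\rm obs}$ vanish. Thus $\Gamma=L^*S^{\rm obs}$, column by column.

Let $\lambda=N^{-1/5}$ and $a_\lambda=(\Omega+\lambda)^{-1}\Gamma$. By the spectral theorem,

$$
La_\lambda=LL^*(LL^*+\lambda)^{-1}S^{\rm obs}\longrightarrow S_{\rm eff}\quad\text{in }L^2(Q). \tag{A.7}
$$

Consequently $a_\lambda^\top\Gamma\to I_{\rm eff}$.

By boundedness and Theorem 4.1, the norms of $\hat\Omega-\Omega$, $\hat\Gamma-\Gamma$ and $\mathbb P_N\Psi(\theta)$ are $O_P(N^{-1/2})$. Also $\|a_\lambda\|=O(\lambda^{-1})$. Therefore

$$
\hat a-a_\lambda=(\hat\Omega+\lambda)^{-1}\{\hat\Gamma-\Gamma-(\hat\Omega-\Omega)a_\lambda\}=O_P(N^{-1/2}\lambda^{-2})=o_P(1).
$$

It follows that $\hat a^\top\hat\Gamma\to I_{\rm eff}$ in probability.

Taylor's theorem gives

$$
\mathbb P_N\Psi(\tilde\theta)=\mathbb P_N\Psi(\theta)-\hat\Gamma(\tilde\theta-\theta)+O_P(N^{-1}).
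$$

Substituting this into (4.3), and using $\|\hat a\|=O_P(N^{1/5})$, we obtain

$$
\sqrt N(\hat\theta-\theta)=(\hat a^\top\hat\Gamma)^{-1}\{\sqrt N\,\mathbb P_N(La_\lambda)+o_P(1)\}.
$$

The function $La_\lambda-S_{\rm eff}$ is nonrandom, has mean zero, and has variance tending to zero by (A.7). This proves the expansion. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

**Proof of Theorem 5.1.** Let $S_\sigma$ be the score for $\log\sigma$. Its conditional variance on a subcluster $A$ is

$$
2\sum_j\frac{\sigma^4}{(\sigma^2+\lambda_j)^2},
$$

where the $\lambda_j$ are the eigenvalues of $(X_i^\top\Xi X_{i'})_{i,i'\in A}$. For $|A|\le k$ they are almost surely positive. By dominated convergence,

$$
\tau_\sigma^2:=\int_{|A|\le k}S_\sigma^2\,d\nu\longrightarrow0.
$$

If $T$ is an influence function of order $k$ for $\log\sigma$, then (A.4) gives

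$$
1=E\{TS_\sigma(C)\}=\int_{|A|\le k}hS_\sigma\,d\nu\le\tau_\sigma\Big(\int_{|A|\le k}h^2\,d\nu\Big)^{1/2}.
$$

By the norm equivalence in (A.3), $E(T^2)$ is at least a positive constant times $\tau_\sigma^{-2}$. The constant depends only on $(\bar M,\underline w,\bar w)$.

For $|A|=k+1$, choose a unit vector $u$ orthogonal to the columns of the $(k+1)\times k$ covariate matrix. Then $u^\top Y_A\sim N(0,\sigma^2)$, whatever $\beta$ and $\Xi$ are. Put

$$
h(C_A)=\frac{(u^\top Y_A)^2/\sigma^2-1}{2E\binom M{k+1}},
$$

and set $h=0$ on subclusters of other sizes.

The statistic $\delta_0W_0\sum_{A\subset s}W_Ah(C_A)$ belongs to $\Lambda^\perp$. Its covariance with $S_\sigma$ is one, and its covariances with the other scores are zero. It is therefore an influence function for $\log\sigma$. By the norm equivalence in (A.3), its variance is bounded uniformly in $\sigma$ and in the mechanism. ∎

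## Appendix B: Regularity conditions

**B1.** There are finite constants $\bar M$ and $1<\underline w\le\bar w$ such that $M\le\bar M$ and $\underline w\le W_i\le\bar w$ for $i=0,\dots,M$.

**B2.** The parameter space $\Theta$ is compact, and the true $\theta$ is interior. The densities $p_{\theta'}$ are positive and twice continuously differentiable in $\theta'$. The integral

$$
\int\sup_{\theta'\in\Theta}\big(\|\partial p_{\theta'}\|+\|\partial^2p_{\theta'}\|\big)\,dy_A
$$

is bounded uniformly over covariates and subcluster sizes, where $dy_A$ denotes the dominating measure. The function

$$
\sup_{\theta'\in\Theta}\big(|\ell_{\theta'}|+\|S_{\theta'}\|^2+\|\partial^2\ell_{\theta'}\|\big)
$$

is $\nu$-integrable. Finally, as $b\to0$,

$$
\int\big\{(p_{\theta+b}/p_\theta)^{1/2}-1-b^\top S_\theta/2\big\}^2d\nu=o(\|b\|^2).
$$

**B3.** If $p_{\theta'}(C)=p_\theta(C)$ almost surely, then $\theta'=\theta$. The matrix $E\{S_\theta(C)^{\otimes2}\}$ is nonsingular.

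Conditions B2 and B3 concern only the population model. They place no restriction on the mechanism.
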